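# Correlated topic models without anchor words: identifiability, estimators, and polynomial-time learning from short documents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated topic model draws the topic proportions of each document from a logistic-normal distribution. Existing polynomial-time guarantees for it require anchor words or similar structure in the topics, whereas latent Dirichlet allocation can be learned from short documents whenever the topics are linearly independent. We show that linear independence also suffices for the correlated topic model. If the Gaussian mean has bounded entries and the covariance has eigenvalues bounded above and away from zero, then the topics, mean and covariance can be learned to any accuracy in polynomial time from documents of constant length. The length does not depend on the number of topics, the vocabulary or the accuracy. The proof rests on a rigidity theorem for linear combinations of correlated lognormal variables and on an approximate identity between entrywise powers of moment matrices.

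## 1 Introduction

Topic models describe each item in a collection as a mixture of latent components. They are used to organize scientific archives (Blei and Lafferty, 2007), to code open-ended survey answers (Roberts et al., 2014), and to infer ancestry from genotypes (Pritchard et al., 2000).

The components are often correlated. A story about an election, for example, is more likely to discuss the economy than football. The *correlated topic model* (CTM) of Blei and Lafferty (2007) captures this by giving the log-ratios of the topic proportions a joint Gaussian law (Aitchison and Shen, 1980).

However, it has remained open whether this model can be learned efficiently for general topics. Guarantees for short documents follow two routes:

1. **Restricting the topics.** If each topic has an *anchor word* that occurs in no other topic, correlated proportions can be handled (Arora et al., 2012).
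2. **Restricting the proportions.** If the proportions are Dirichlet, any linearly independent topics can be learned (Anandkumar et al., 2012).

The second route works because a corrected third moment of the Dirichlet law is diagonal. Logistic-normal moments have no closed form, and no such correction is known. This paper gives a guarantee of the second kind for the CTM.

**Short-document setting:** We hold the document length fixed while the number of topics grows. A document then says little about its own proportions, so we cannot estimate them and fit a simplex around the estimates. Only moments of bounded order are available. Moreover, the rescaled proportions approach lognormal variables, whose law is not determined by its moments (Heyde, 1963).

### 1.1 Contributions

- We give a polynomial-time algorithm that learns all parameters of a CTM with linearly independent topics and bounded Gaussian parameters from constant-length documents. To our knowledge, neither such an algorithm nor identifiability at a length independent of the number of topics was known.
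- We show that individual topic proportions can be recognized, among all linear functions of the proportions, by tests on moments of bounded order. This gives an initial estimator that needs no starting point.
- We construct estimating equations that have no spurious stationary points near the initial estimator, and we remove their bias by simulation. Higher accuracy therefore requires more documents but not longer ones.

### 1.2 Related Work

The closest results are those of Arora et al. (2012) and Anandkumar et al. (2012). Bing et al. (2020) obtain sharp rates under anchor words. Anandkumar et al. (2013) replace anchors by expansion of the topic supports. Huang et al. (2016) prove identifiability for "sufficiently scattered" topics through a nonconvex program. All of these conditions require zeros in the topic matrix. Ours allows every word to occur in every topic.

Arabshahi and Anandkumar (2017) extend the spectral method to proportions obtained by normalizing independent infinitely divisible variables, which excludes a general Gaussian covariance. The recent fixed-length moment method of Jiang (2026) also assumes Dirichlet proportions and leaves correlated topics for future work. Other guarantees need nearly pure documents (Bansal et al., 2014) or growing document length (Chen et al., 2023).

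Section 2 defines the model and the estimators, and Section 3 states the guarantees. Section 4 proves them from lemmas that are established in the appendix.

## 2 Problem Formulation and Estimators

We first fix notation. Let $\mathbf 1\in\mathbb R^K$ be the all-ones vector and $P=I-\mathbf 1\mathbf 1^\top/K$. The symbol $\circ$ denotes entrywise products and powers, and $\log$ acts entrywise. We write $\|\cdot\|$ for Euclidean and operator norms, $\|Z\|_t$ for the $L^t$ norm of a random variable, and $O_F(x)$ for a matrix with Frobenius norm $O(x)$. Distances between random variables are in $L^2$.

For a random vector $U$, let $|U|_F^2=\operatorname{tr}\operatorname{Cov}(U)$ and $|U|_{\rm op}^2=\|\operatorname{Cov}(U)\|$. Then
$$\|\operatorname{Cov}(U,W)\|_F\le\min\{|U|_F|W|_{\rm op},\ |U|_{\rm op}|W|_F\}.\tag{1}$$
The vector $U^{(a)}$ has coordinates $U_j^a/\mathbb EU_j^a$.

### 2.1 Correlated Topic Model

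The columns $A_1,\dots,A_K$ of $A\in\mathbb R^{d\times K}$ are distributions on $d$ words. Each document independently draws $z\sim\mathcal N(0,\Sigma)$, sets
$$\theta_j=\frac{e^{\mu_j+z_j}}{\sum_ke^{\mu_k+z_k}},$$
and draws $L$ independent words from $A\theta$. Replacing $(\mu,\Sigma)$ by $(P\mu,\ P\Sigma P+\mathbf 1\mathbf 1^\top/K)$ preserves the law of $\theta$. We therefore normalize $\mathbf 1^\top\mu=0$ and $\Sigma\mathbf 1=\mathbf 1$.

For $\kappa\ge1$ and $\gamma=1/\kappa$, we call the model **$\kappa$-bounded** if $\max_j|\mu_j|\le\kappa$ and $\gamma I\preceq\Sigma\preceq\kappa I$. With $s_j=\Sigma_{jj}$, this implies
$$\Sigma_{jk}\le(s_j+s_k)/2-\gamma\qquad(j\ne k).\tag{2}$$

Let $\lambda_j=e^{z_j-s_j/2}$. Let $p$ be the probability vector with $p_j\propto e^{\mu_j+s_j/2}$, and let $S=\langle p,\lambda\rangle$. Then $\theta_j=p_j\lambda_j/S$. With $\Lambda_{jk}=e^{\Sigma_{jk}}$ and $q_j=\Lambda_{jj}$,
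$$\mathbb E\lambda_j^a=q_j^{a(a-1)/2},\qquad \mathbb E[\lambda_j^a\lambda_k^b]=\mathbb E\lambda_j^a\,\mathbb E\lambda_k^b\,\Lambda_{jk}^{ab}.\tag{3}$$
Put $\pi=\mathbb E\theta$. Our targets are the rescaled proportions
$$Y_j=\frac{\theta_j}{\pi_j}=\frac{\lambda_j/S}{\mathbb E[\lambda_j/S]}.$$

Let $\mathcal H$ be the $(K-1)$-dimensional space of centered linear functions of $\theta$. We have **$(L,\zeta)$-access** if, for some orthonormal basis $y$ of $\mathcal H$, we know all moments of $y$ of order at most $L$ to within $\zeta$. Section 4.1 obtains such access from documents. A *candidate* is a random variable $X=1+\langle x,y\rangle$, stored as the vector $x$.

The next two subsections treat large $K$. Their tuning constants depend only on $\kappa$ and are chosen in the proofs.

### 2.2 Initial Estimator

**Listing candidates.** Let $\mathcal K_r$ be the $r$th cumulant tensor of $y$. For each $2\le r\le R$, draw polynomially many standard Gaussian tensors $g$ of order $r-1$. For each draw, form the matrix
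$$\eta^2\,\mathcal K_{r+1}(g,\cdot,\cdot)/\sqrt{\log K}.$$
Keep the span of its eigenvectors with eigenvalues above $2\eta$ in absolute value, provided that this span has dimension at most $\eta^{-3}$. For every choice of one kept span per $r$, take an $\eta$-net of the ball of radius $e^\kappa$ in their sum. The resulting candidates form a list $\mathcal L$.

**Selecting candidates.** We accept candidates in increasing order of variance. Set $\mathcal A_0=\emptyset$. For $\tau=0,\gamma/2,\gamma,\dots$ with $\tau<\kappa$, choose an integer $r=r_\tau$. Let $\mathcal A_{\tau+\gamma/2}$ contain those $X\in\mathcal L$ that pass the following tests, with additive tolerance $1/r$, for all $1\le a\le r$:

- **(T1)** $\gamma/2\le\log\mathbb EX^2\le\tau+\gamma$ and $\mathbb EX^a=(\mathbb EX^2)^{a(a-1)/2}$.
- **(T2)** $\mathbb E[XU^{2a}]\ge0$ for all $U\in\mathcal L$.
- **(T3)** $\mathbb E[U^aX^b]=\mathbb EU^a\,\mathbb EX^b\,(\mathbb E[UX])^{ab}$ for $b\in\{1,2\}$ and all $U\in\mathcal A_\tau$.

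From the last accepted set, take a maximal subset whose pairwise distances exceed $2\delta$. Its members form the vector $X^0$.

### 2.3 Refined Estimator

For a vector $X$ of $K$ candidates, define
$$M_a(X)=\mathbb E[X^{(a)}X^\top],\qquad R_a(X)=\big(M_a(X)-M_1(X)^{\circ a}\big)P.$$
By (3), $R_a(\lambda)=0$. The factor $P$ removes the leading effect of dividing by $S$, so that $R_a(Y)$ is small.

For an integer $m$ and for $q>1$, $u>0$, define the polynomial $\phi_{q,u}(t)=\sum_{a\ge1}\phi_a(q,u)t^a$ by
$$\phi_{q,u}'(t)\propto t^m(t-1)^2(t-1/q)^2(t-u)^2,\qquad\phi_{q,u}(q)-\phi_{q,u}(1)=1.\tag{4}$$
Let $\widehat\Phi_a$ have $(j,k)$ entry $\phi_a(M_1(X^0)_{jj},M_1(X^0)_{jk})$. For a small weight $\omega>0$, our estimating function is
$$\Psi(X)=\Big(\sum_a\widehat\Phi_a\circ R_a(X),\ \ \omega R_2(X)\Big),$$
measured in the Euclidean norm of all its entries. We search over the convex set
$$\mathcal C=\{X:\ \max_j\|X_j-X_j^0\|_2\le\delta,\ |X|_{\rm op}\le C_0\},$$
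where $C_0$ is the bound on $|Y|_{\rm op}$ given by Lemma 4.1.

Write $\vartheta=(p,\Sigma)$, with norm $\|\vartheta\|^2=K\|p\|^2+\|\Sigma\|_F^2$. The true parameter $\vartheta^*$ lies in the convex set
$$\Theta=\{p\ge0,\ \mathbf 1^\top p=1,\ \|p\|\le e^{3\kappa}/\sqrt K,\ \Sigma\mathbf 1=\mathbf 1,\ \gamma I\preceq\Sigma\preceq\kappa I\}.$$
Let $Y^\vartheta$ denote $Y$ under the parameter $\vartheta$. Let $\widehat\pi(X)$ minimize $\operatorname{Var}\langle v,X\rangle$ over probability vectors $v$ with $\|v\|\le2e^{3\kappa}/\sqrt K$, and set
$$\widehat\Sigma(X)=P\log(M_1(X))P+\mathbf 1\mathbf 1^\top/K,\qquad \operatorname{bias}(\vartheta)=\big(\mathbb E_\vartheta\theta,\ \widehat\Sigma(Y^\vartheta)\big)-\vartheta.$$

Starting from any $\vartheta_0\in\Theta$, repeat:

1. Compute $\Psi(Y^{\vartheta_i})$ and $\operatorname{bias}(\vartheta_i)$ to accuracy $\zeta$ by simulation.
2. Find a $\zeta$-stationary point $X^{i+1}$ of $f(X)=\frac12\|\Psi(X)-\Psi(Y^{\vartheta_i})\|^2$ on $\mathcal C$. This means that $\langle\nabla f(X^{i+1}),X^{i+1}-X\rangle\le\zeta$ for all $X\in\mathcal C$.
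3. Let $\vartheta_{i+1}$ be the projection of $\big(\widehat\pi(X^{i+1}),\widehat\Sigma(X^{i+1})\big)-\operatorname{bias}(\vartheta_i)$ onto $\Theta$.

### 2.4 Connection to Prior Work

**Connection to tensor and dictionary learning:** Waiting for a random contraction to align unusually well with a component is a device of Ma et al. (2016) and Schramm and Steurer (2017). Our tensors need not be close to diagonal, so we use it only to produce a list. The operator-norm constraint in $\mathcal C$ follows Arora et al. (2015).

**Connection to Gaussian analysis and simulation:** Our bounds on Appell polynomials iterate a Poincaré inequality, as in Adamczak and Wolff (2015) and Li and Liu (2022). Lemma A.1 uses a Stein-kernel moment argument of the kind in Ledoux et al. (2015). Correcting an estimator by simulating the fitted model goes back to Gouriéroux et al. (1993) and Kuk (1995).

## 3 Theoretical Guarantees

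Throughout, the model is $\kappa$-bounded. The constants $c,C,K_0$ depend only on $\kappa$ and on any fixed moment orders and tuning constants. Running times count arithmetic operations and Gaussian draws.

### 3.1 Learning from Short Documents

**Theorem 1.** *For every $\kappa$ there are constants $L,C$ and an algorithm with the following property. Let $K\ge2$ and $\varepsilon\in(0,1/2)$, and suppose that the $K$th singular value of $A$ is at least $\sigma>0$. Given $K,\sigma,\varepsilon$ and $n=\lceil(d/(\sigma\varepsilon))^C\rceil$ documents of $L$ words, the algorithm runs in time polynomial in $n$. With probability at least $1-\varepsilon$, after relabeling the topics,*
$$\max_j\|\widehat A_j-A_j\|_{\ell_1}+\|\widehat\mu-\mu\|+\|\widehat\Sigma-\Sigma\|_F\le\varepsilon.$$

The proof is in Section 4.1.

In particular, the law of $L$ words identifies the model within this class. The covariance may be dense and may have unequal variances and correlations of either sign.

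The constants $L$ and $C$ come partly from compactness arguments and are not explicit. The theorem establishes polynomial complexity, and we make no claim of practical efficiency.

### 3.2 Initial Estimator

**Theorem 2.** *For every sufficiently small $\delta>0$ there are $L,C,K_0$ and tuning constants such that the following holds for $K\ge K_0$. Given $(L,K^{-C})$-access, the initial estimator runs in time polynomial in $K/\varepsilon$. With probability at least $1-\varepsilon$, it returns $K$ candidates that satisfy $\max_j\|X_j^0-Y_j\|_2\le\delta$ after relabeling.*

The proof is in Section 4.2.

Here $L$ depends on $\delta$. The next theorem shows that one fixed $\delta$ is enough.

### 3.3 Refined Estimator

**Theorem 3.** *There are $m,\omega,\delta,C,K_0$ depending only on $\kappa$ such that the following holds for $K\ge K_0$. Suppose that $\max_j\|X_j^0-Y_j\|_2\le\delta$ and that we have $(m+8,\zeta)$-access with $\zeta\le K^{-C}$. Then $i\ge1$ iterations take time polynomial in $Ki/(\zeta\varepsilon)$, and with probability at least $1-\varepsilon$,*
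$$|X^i-Y|_F+\|\vartheta_i-\vartheta^*\|\le K^C(2^{-i}+\sqrt\zeta).$$

The proof is in Section 4.3.

## 4 Proofs

We state the lemmas where they are needed and prove them in Appendix A. All finite-dimensional lemmas assume $K\ge K_0$. Let $\Theta^+$ be $\Theta$ with its bounds on $\|p\|$ and on the spectrum relaxed by a factor of two.

**Lemma 4.1 (Moment bounds).** *Fix $t\ge2$ and an integer $a\ge1$. Parts (a)–(c) hold uniformly on $\Theta^+$, with $W=\lambda$ or $W=Y$.*

*(a) Every polynomial $f$ satisfies $\|f(W)-\mathbb Ef(W)\|_t^2\le C\sum_j\|\partial_jf(W)\|_{2t}^2$.*

*(b) If $f_j,g_j$ are centered polynomials in $W_j$ with bounded degrees and coefficients, then*
$$\Big\|\sum_jx_jf_j\Big\|_t\le C\|x\|,\qquad\operatorname{Var}\Big(\sum_{j,k}B_{jk}f_jg_k\Big)\le C\|B\|_F^2.$$
*By duality, $\sum_{j,k}\operatorname{Cov}(f_jg_k,Z)^2\le C\operatorname{Var}Z$ for every $Z\in L^2$.*

*(c) $\|\langle x,\ Y^{(a)}-\lambda^{(a)}+a(S-1)\mathbf 1\rangle\|_t\le CK^{-1/2}\|x\|$. Also, $\|S-1\|_t$ and $\|Y_j-\lambda_j\|_t$ are $O(K^{-1/2})$.*

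*(d) At $\vartheta^*$, every $H\in\mathcal H$ equals $\langle x,Y\rangle$ for a unique $x\perp\mathbf 1$, and*
$$c\|x\|\le\|H\|_2\le\|H\|_t\le C\|x\|,\qquad\|H-\langle x,\lambda\rangle\|_t\le CK^{-1/2}\|x\|.$$

### 4.1 Proof of Theorem 1

**Estimating moments.** We have $\operatorname{Cov}(\theta)\succeq cK^{-2}P$. For large $K$ this follows from Lemma 4.1(d) and $\pi_j\ge c/K$. For bounded $K$ it follows from compactness of the parameter set. Thus $\operatorname{Cov}(A\theta)$ has rank $K-1$, and its nonzero eigenvalues are at least $c\sigma^2/K^2$.

The tensor product of the indicator vectors of the first $r$ words has norm one and expectation $\mathbb E(A\theta)^{\otimes r}$. Its empirical mean therefore has expected squared Frobenius error at most $1/n$.

Whiten the top $K-1$ eigenvectors of the estimated covariance to obtain $B\in\mathbb R^{(K-1)\times d}$, with $\|B\|\le CK/\sigma$. For a fresh $\theta$, let $\Gamma=\operatorname{Cov}(BA\theta)$ and $y=\Gamma^{-1/2}BA(\theta-\pi)$. Then $y$ is an orthonormal basis of $\mathcal H$, and $\|\Gamma-I\|$ is at most $\|B\|^2$ times the covariance estimation error. By Markov's inequality, $\operatorname{poly}(K/(\sigma\zeta\varepsilon))$ documents give $(L,\zeta)$-access with probability $1-\varepsilon/3$. They also give $\mathbb E[A\theta]$ and $\mathbb E[A\theta y^\top]$ to accuracy $\zeta$.

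**Large $K$.** Apply Theorem 2 with the $\delta$ of Theorem 3, and then apply Theorem 3. The parameters satisfy
$$A=\mathbb E[A\theta Y^\top]\,M_1(Y)^{-1}\operatorname{diag}(\pi)^{-1},\qquad\mu=P\big(\log p-\tfrac12\operatorname{diag}\Sigma\big).$$
Lemma 4.1(d), together with $\langle\pi,Y\rangle=1$, gives $M_1(Y)\succeq cI$. Also $p_j,\pi_j\ge c/K$, and (8) below controls $\widehat\pi$. Substituting our estimates into these formulas therefore increases their errors by at most a polynomial factor.

**Bounded $K$.** Let $K<K_0$ and write $y=Q\theta$. The matrix obtained by appending the row $\mathbf 1^\top$ to $Q$ has singular values in $[1,C]$. Hence $(Q,\mu,\Sigma)$ lies in a fixed compact semialgebraic set $\Omega$, defined by this constraint and by $\kappa$-boundedness. Every moment of $Q\theta$ is analytic near $\Omega$.

If two points of $\Omega$ give the same moments of all orders, they give the same law, because $Q\theta$ is bounded. The support of this law is the simplex whose vertices are the columns of $Q$. So $Q$, and then $\mu$ and $\Sigma$, agree up to relabeling.

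The ring of germs of real-analytic functions on a compact semianalytic set is Noetherian (Frisch, 1967). Applied to the moment differences on $\Omega\times\Omega$, this shows that moments up to some finite order already force agreement.

The Łojasiewicz inequality states that continuous subanalytic functions on a compact subanalytic set with $f^{-1}(0)\subseteq g^{-1}(0)$ satisfy $|g|^C\le C|f|$ (Bierstone and Milman, 1988). Thus a moment discrepancy of $\zeta$ implies a parameter error of at most $C\zeta^{1/C}$, up to relabeling. Since $\Omega$ has bounded dimension, searching a net of $\Omega$ with simulated moments takes polynomial time. Finally, $A_j=\mathbb E[A\theta]+\mathbb E[A\theta y^\top]Qe_j$.

Take $L$ to be the largest order required in these finitely many cases and in the large-$K$ case. ∎

### 4.2 Proof of Theorem 2

The first lemma shows that the list is rich enough.

**Lemma 4.2 (Covering).** *For every $\delta'>0$ there are $R,\eta,K_0$ such that $\mathcal L$ has size polynomial in $K/\varepsilon$ and, with probability at least $1-\varepsilon$, contains a candidate within $\delta'$ of each $Y_j$.*

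The second lemma shows that only true coordinates pass the limiting versions of the tests.

**Lemma 4.3 (Rigidity).** *Let $(G,z_1,z_2,\dots)$ be centered and jointly Gaussian, and suppose that the covariance $\Sigma$ of $z$ satisfies $\gamma I\preceq\Sigma\preceq\kappa I$ on $\ell^2$. For $x\in\ell^2$, let*
$$X=1+\sum_jx_j(\lambda_j-1)+G.\tag{5}$$
*Suppose that, for some $s\in(0,\tau+\gamma]$ and all integers $a\ge0$:*

1. *$\mathbb EX^a=e^{sa(a-1)/2}$;*
2. *$\mathbb E[X\lambda_j^{2a}]\ge0$ for every $j$;*
3. *$\mathbb E[\lambda_j^aX^b]=\mathbb E\lambda_j^a\,\mathbb EX^b\,(\mathbb E[\lambda_jX])^{ab}$ whenever $s_j<\tau$ and $b\in\{1,2\}$.*

*Then $X=\lambda_k$ almost surely for some $k$.*

**Soundness.** Fix $\tau$ and $\delta$. We claim that some integer $r$ has the following property. Suppose that $K\ge r$, that every $Y_j$ is within $1/r$ of $\mathcal L$, and that every $Y_j$ with $s_j\le\tau$ is within $1/r$ of $\mathcal A_\tau$. Then any candidate passing (T1)–(T3) with tolerance $2/r$ is within $\delta$ of some $Y_j$.

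Otherwise, take a counterexample $X_r$ for each $r$. By Lemma 4.1(d),
$$X_r=1+\sum_jx_{rj}(\lambda_j-1)+o(1)$$
in every $L^t$, with $\|x_r\|$ bounded. Order the coordinates by decreasing $|x_{rj}|$. Along a subsequence, each $x_{rj}$ converges to some $x_j$ and each covariance entry converges. The limiting covariance has the same spectral bounds.

Choose $n_r\to\infty$ so slowly that $\sum_{j\le n_r}(x_{rj}-x_j)^2\to0$, and put $G_r=\sum_{j>n_r}x_{rj}(\lambda_j-1)$. Pass to a further subsequence on which $\operatorname{Var}G_r$ and each $\operatorname{Cov}(G_r,z_j)$ converge.

Chatterjee (2009, Theorem 2.2) bounds the total variation distance between $f(z)$ and a normal variable with the same mean and variance by
$$C\|\Sigma\|^{3/2}\,(\mathbb E\|\nabla f\|^4)^{1/4}(\mathbb E\|\nabla^2f\|^4)^{1/4}/\operatorname{Var}f.$$
Apply this to a linear combination $f$ of $G_r$ and finitely many $z_j$. The gradient term is bounded, and
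$$\mathbb E\|\nabla^2f\|^4\le C\sum_{j>n_r}x_{rj}^4\le C/n_r.$$
So every such combination has a Gaussian limit, which is degenerate if its variance tends to zero. Hence $(G_r,z_1,z_2,\dots)$ has a jointly Gaussian limit.

By Lemma 4.1(b), $X_r$ converges jointly with the $z_j$ to a variable of the form (5), and all joint moments converge. The tests give conditions 1–3 of Lemma 4.3. Therefore $\|X_r-Y_k\|_2\to0$ for some $k$, a contradiction.

**Induction over variances.** We show that for each level $\tau$ and each $\delta>0$, the constants can be chosen so that:

- every member of $\mathcal A_\tau$ is within $\delta$ of some $Y_j$;
- every $Y_j$ with $s_j\le\tau$ is within $\delta$ of $\mathcal A_\tau$.

This is vacuous for $\tau=0$. For the next level, first choose $r$ from the soundness claim. Then require accuracy $\delta'\le\min(\delta,1/r)$ from both $\mathcal A_\tau$ and $\mathcal L$.

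Consider a candidate within $\delta'$ of a $Y_j$ with $s_j\le\tau+\gamma/2$. If $\delta'$ is small and $K$ is large, it passes all tests with tolerance $1/(2r)$. For (T1) and (T3) this follows from (3) and Lemma 4.1. For (T2) it follows from $Y_j\ge0$ and the bounded moments of the members of $\mathcal L$. Moment errors of size $K^{-C}$ change each test by less than $1/(2r)$. This proves the inductive step.

There are at most $\lceil2\kappa^2\rceil$ levels, so all constants depend only on $\kappa$ and $\delta$. Since $\|Y_j-Y_k\|_2^2\ge2\gamma-o(1)$ for $j\ne k$, the final selection keeps exactly one candidate per topic. ∎

### 4.3 Proof of Theorem 3

We first control the quantities that are simulated.

**Lemma 4.4 (Bias).** *For fixed $a$, the maps $\vartheta\mapsto R_a(Y^\vartheta)$ and $\vartheta\mapsto\operatorname{bias}(\vartheta)$ are $CK^{-1/4}$-Lipschitz on $\Theta$, with $R_a$ measured in Frobenius norm.*

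For $D\in\mathcal H^K$, let $\dot R_a(D)$ be the derivative of $R_a(Y+tD)$ at $t=0$. Let $\Phi_a$ have entries $\phi_a(q_j,\Lambda_{jk})$, and let $\nu_a\in\mathbb R^K$ have entries $a(q_j^{1-a}-1)$. By (4),
$$\sum_a(\Phi_a)_{jk}(\nu_a)_j=\phi'_{q_j,\Lambda_{jk}}(1/q_j)-\phi'_{q_j,\Lambda_{jk}}(1)=0.\tag{6}$$
Put $\rho_j=e^{-ms_j/2}$.

**Lemma 4.5 (Lower bound for the derivative).** *We always have $\|\dot R_a(D)\|_F\le C|D|_F$. For a sufficiently large constant $m$, if $\sum_j\rho_j^2D_j=0$, then*
$$\Big\|\sum_a\Phi_a\circ\dot R_a(D)\Big\|_F\ge c|D|_F.$$

**Lemma 4.6 (Common shifts).** *For $V\in\mathcal H$, the vector $v=P\operatorname{Cov}(Y,V)$ satisfies $\|v\|\ge c\|V\|_2$, and*
$$\dot R_a(V\mathbf 1)=\nu_av^\top+O_F(\|V\|_2).$$

**Lemma 4.7 (Nonlinear terms).** *Suppose that $\max_j\|D_j\|_2\le2\delta$ with $\delta$ small, and that $|D|_{\rm op}\le2C_0$. Let $\chi=\delta+K^{-1/2}$. For $t\in[0,1]$,*
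$$\frac d{dt}R_a(Y+tD)=\dot R_a(D)+2t\operatorname{diag}(\nu_a)\operatorname{Cov}(D)P+O_F(\chi|D|_F).$$

Fix $m$ as in Lemma 4.5. The constants in the next three displays do not depend on $\omega\le1$ or $\delta$.

For $X\in\mathcal C$, write $D=X-Y=D^\circ+V\mathbf 1$, where $V=\sum_j\rho_j^2D_j/\sum_j\rho_j^2$. Let $e_1=|D^\circ|_F$ and $e_2=\sqrt K\|V\|_2$, so that $|D|_F\le e_1+e_2$. Set $J_t=\frac d{dt}\Psi(Y+tD)$.

The entries of $\widehat\Phi_a-\Phi_a$ are $O(\chi)$. We bound the first component of $J_0$ using Lemmas 4.5 and 4.6 and (6). We bound the second using Lemma 4.6 and $|(\nu_2)_j|\ge c$. This gives
$$\|J_0\|\ge\max\{ce_1,\ \omega(ce_2-Ce_1)\}-C\chi(e_1+e_2).$$
Hence, when $\chi/\omega$ is small,
$$\|J_0\|\ge c(e_1+\omega e_2).$$
Next, $\operatorname{Cov}(D)P=\operatorname{Cov}(D,D^\circ)P=O_F(e_1)$ by (1). Lemma 4.7 and (6) therefore give
$$\|J_t-J_0\|\le C\omega e_1+C\chi(e_1+e_2).$$

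Choose $\omega$ small, and then $\chi$ small, so that $\|J_t-J_0\|\le\|J_0\|/4$. Both $J_1$ and $\Psi(X)-\Psi(Y)=\int_0^1J_t\,dt$ are then within $\|J_0\|/4$ of $J_0$. For any target value $h$,
$$\langle\Psi(X)-h,\ J_1\rangle\ge\tfrac14\|J_0\|^2-\tfrac54\|J_0\|\,\|h-\Psi(Y)\|.$$
Since $Y\in\mathcal C$, the left side is at most $\zeta$ at any $\zeta$-stationary point of $\frac12\|\Psi-h\|^2$. Every such point therefore satisfies
$$|X-Y|_F\le C\big(\|h-\Psi(Y)\|+\sqrt\zeta\big).\tag{7}$$

We now bound the parameter updates. By (1), $\|M_1(X)-M_1(Y)\|_F\le C|D|_F$. The entries of both matrices are bounded away from zero, so the same bound holds for $\widehat\Sigma$.

The vector $\pi$ is feasible in the definition of $\widehat\pi$, and $\langle\pi,Y\rangle=1$. Writing $\operatorname{sd}$ for standard deviation and using Lemma 4.1(d),
$$c\|\widehat\pi-\pi\|\le\operatorname{sd}\langle\widehat\pi,Y\rangle\le\operatorname{sd}\langle\pi,X\rangle+\|\widehat\pi\|\,|D|_F\le CK^{-1/2}|D|_F.\tag{8}$$

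Projection onto $\Theta$ does not increase the distance to $\vartheta^*$. Combining (7), (8) and Lemma 4.4 yields
$$|X^{i+1}-Y|_F+\|\vartheta_{i+1}-\vartheta^*\|\le CK^{-1/4}\|\vartheta_i-\vartheta^*\|+K^C\sqrt\zeta.$$
The last term also covers errors in the moments, the simulations and the convex programs. Indeed, every denominator $\mathbb EX_j^a$ is bounded away from zero on $\mathcal C$, so errors of size $\zeta$ change gradients and plug-in values by at most $K^C\zeta$. For large $K$ the contraction factor is at most $1/2$, and $\Theta$ has diameter $O(\sqrt K)$. This proves the error bound.

The objective and its first two derivatives are polynomially bounded on $\mathcal C$, so projected gradient descent finds a $\zeta$-stationary point in polynomial time. The simulated variables have bounded variances, so Chebyshev's inequality gives the stated cost and probability. ∎

## 5 Conclusion

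Correlated topic models with bounded Gaussian parameters can be learned in polynomial time from constant-length documents, with no condition on the topics beyond linear independence. Bounded-order moments first locate each topic proportion approximately, and a simulation-corrected moment identity then determines all parameters. We have not found the smallest sufficient document length, and we do not treat covariances whose eigenvalues grow with $K$.

## Appendix A. Proof of Lemmas

We use three elementary facts.

- **Tilting.** Reweighting a centered Gaussian family by $e^h/\mathbb Ee^h$, with $h$ in its closed span, shifts each member by its covariance with $h$.
- **Entrywise powers.** The matrix $\Sigma^{\circ r}$ is a principal submatrix of $\Sigma^{\otimes r}$, so its spectrum lies in $[\gamma^r,\kappa^r]$. Hence $\gamma I\preceq\operatorname{Cov}(\lambda)\preceq e^\kappa I$.
- **Row and column effects.** If the rows and columns of $B$ have bounded Euclidean norms, then
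$$\|B\circ(\mathbf 1u^\top+w\mathbf 1^\top)\|_F\le C(\|u\|+\|w\|).\tag{9}$$
In particular, this applies when $|B_{jk}|\le C|\Sigma_{jk}|$.

### A.1 Proof of Lemma 4.1

All fixed moments of $\lambda_j^{\pm1}$ are bounded. By Jensen's inequality, so are those of $S^{\pm1}$. The Gaussian Poincaré inequality in $L^t$ (Pisier, 1986) states that
$$\|F-\mathbb EF\|_t\le C\sqrt{t\|\Sigma\|}\ \big\|\,\|\nabla_zF\|\,\big\|_t.$$
Since $\partial_{z_j}f(\lambda)=\lambda_j\partial_jf$, the Minkowski and Hölder inequalities give (a) for $\lambda$.

For $\xi=\lambda/S$,
$$\partial_{z_j}f(\xi)=\xi_j\partial_jf-p_j\xi_j\langle\xi,\nabla f\rangle.$$
The second term, as a vector, has norm at most $\|p\circ\xi\|\,\|\xi\|\,\|\nabla f\|$. The product of the first two factors has bounded moments, because $\|p\|=O(K^{-1/2})$. Thus (a) holds for $\xi$. It also holds for $Y$, since $c\le\mathbb E\xi_j\le C$.

The first bound in (b) follows from (a). For the second, the $l$th partial derivative of the bilinear form is $f_l'\sum_kB_{lk}g_k+g_l'\sum_jB_{jl}f_j$. Apply the first bound to these sums, and then apply (a).

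By (b), $\|S-1\|_t=O(K^{-1/2})$. Taylor's theorem then gives
$$T_a:=S^{-a}-1=-a(S-1)+O(1/K)$$
in every $L^t$, so $\mathbb ET_a=O(1/K)$. With $f=\lambda^{(a)}-\mathbf 1$,
$$\lambda^{(a)}S^{-a}=\mathbf 1+f+T_a\mathbf 1+T_af,\qquad\big\|\mathbb E[\lambda^{(a)}S^{-a}]-\mathbf 1\big\|=O(K^{-1/2}).\tag{10}$$
The second statement uses $\|\operatorname{Cov}(f,T_a)\|\le|f|_{\rm op}\|T_a\|_2$.

Dividing each coordinate in (10) by its mean gives $Y^{(a)}$. By Cauchy–Schwarz, this changes the inner product with $x$ by $O(K^{-1/2}\|x\|)$ in $L^t$. The terms $T_a\langle x,f\rangle$ and $(T_a+a(S-1))\langle x,\mathbf 1\rangle$ obey the same bound. This proves (c).

Finally, the $Y_j$ form a basis of the linear functions of $\theta$, and $\mathbb E\langle x,Y\rangle=\langle x,\mathbf 1\rangle$. Part (d) now follows from (b), (c) and $\operatorname{Cov}(\lambda)\succeq\gamma I$. ∎

### A.2 Proof of Lemmas in Section 4.2

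**Proof of Lemma 4.2.** Define the symmetric Appell tensors $H_r(y)$ by the formal power series
$$\sum_r\langle v^{\otimes r},H_r(y)\rangle/r!=e^{\langle v,y\rangle}/\mathbb Ee^{\langle v,y\rangle}.$$
For $r\ge1$ they satisfy $\mathbb EH_r=0$ and $\mathbb E[H_r\otimes y]=\mathcal K_{r+1}$. For a symmetric tensor $B$ with slices $B_j$, they also satisfy $\partial_j\langle B,H_r\rangle=r\langle B_j,H_{r-1}\rangle$.

Induction with Lemma 4.1(a) gives $\|\langle B,H_r(Y)\rangle\|_t\le C_{r,t}\|B\|_F$. By Lemma 4.1(d), $y$ is the image of $Y$ under a linear map of bounded norm, so the same bound holds for $y$. Consequently,
$$\|\mathcal K_{r+1}(v,\cdot,\dots,\cdot)\|_F\le C_r\|v\|.\tag{11}$$

*(1) Each target is close to a span of cumulant vectors.* Fix $j$, write $Y_j=1+\langle b,y\rangle$, and let $\beta>0$ be small. Choose a Taylor polynomial $h$ of $\beta\sin(t/\beta)$ with $h(0)=0$, $h'(0)=1$ and $|h|\le2\beta$ on $[-e^\kappa,e^\kappa]$. Write
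$$\psi(t)=(t-1)h(t-1/q_j)=\sum_{a\le R}\psi_at^a,\qquad f(t)=\sum_{a\le R}\psi_at^a/\mathbb E\lambda_j^a.$$
By (3),
$$\mathbb Ef'(\lambda_j)=\psi'(1/q_j)=1/q_j-1,\qquad|\operatorname{Cov}(f(\lambda_j),\lambda_k)|=|\psi(\Lambda_{jk})|\le C\beta|\Sigma_{jk}|.$$
For large $K$, Lemma 4.1 gives $|\mathbb Ef'(Y_j)|\ge c$ and $\|\mathbb E[f(Y_j)y]\|\le C\beta$, with $c,C$ independent of $\beta$. Expanding $f$ in Appell polynomials,
$$\mathbb E[f(Y_j)y]=\mathbb Ef'(Y_j)\,b+\sum_{r=2}^R\frac{\mathbb Ef^{(r)}(Y_j)}{r!}\,\mathcal K_{r+1}(b^{\otimes r},\cdot).$$
So $b$ is within $C\beta$ of a combination of the vectors $\mathcal K_{r+1}(b^{\otimes r},\cdot)$, $2\le r\le R$. Its coefficients are bounded in terms of $\beta$ and $\kappa$.

*(2) Random contractions find these vectors.* Let $v=b/\|b\|$, $B=v^{\otimes(r-1)}$ and $M(g)=\mathcal K_{r+1}(g,\cdot,\cdot)$. By (11), $\|M(B)\|_F\le C_r$.

A Gaussian series of symmetric matrices of size at most $K$ satisfies
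$$\mathbb E\Big\|\sum_ig_iM_i\Big\|\le\Big(2\Big\|\sum_iM_i^2\Big\|\log2K\Big)^{1/2}$$
(Tropp, 2015). For $M(g)$, (11) bounds $\|\sum_iM_i^2\|$ by $C_r^2$. Let $g^\perp=g-\langle g,B\rangle B$. By the Jensen and Markov inequalities, $\|M(g^\perp)\|\le C\sqrt{\log K}$ with probability at least $1/2$.

Put $T=\eta^{-2}\sqrt{\log K}$. Independently of $g^\perp$, we have $\langle g,B\rangle\in[T,T+1]$ with probability at least $K^{-C}$. On both events, $\|M(g)/T-M(B)\|\le\eta/2$ for small $\eta$. Since $\|g\|_F$ is polynomially bounded except with exponentially small probability, moment errors of size $K^{-C}$ add at most $\eta/2$.

The computed matrix then has at most $C_r^2/\eta^2\le\eta^{-3}$ eigenvalues above $2\eta$ in absolute value. The span of their eigenvectors is therefore kept, and $M(B)v=\mathcal K_{r+1}(v^{\otimes r},\cdot)$ is within $3\eta$ of it.

With $K^C\log(1/\varepsilon)$ draws, this occurs for every $j$ and $r$ with probability at least $1-\varepsilon$. Choose $\beta$ small and then $\eta$ small, so that one of the nets contains a point within $\delta'$ of $b$. Each net has constant size. ∎

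We first prove rigidity for nonnegative coefficients.

**Lemma A.1.** *Let $X$ have the form (5), with finitely or infinitely many coordinates. Suppose that $x\ge0$, that $s>0$, and that $s_j\le s$ whenever $x_j>0$. If $\mathbb EX^r=e^{sr(r-1)/2}$ for all $r$, then $X=\lambda_k$ for some $k$.*

**Proof.** Let $I$ be the support of $x$, and let $w_t=e^{s(t-1)/2}$.

*(1) A bound that is uniform in $t$.* For $v$ supported on $I$ and $t\ge2$, we claim that
$$\Big\|\sum_jv_j(\lambda_j-1)\Big\|_t\le\sqrt{2\kappa/s}\,\|v\|\,w_t.\tag{12}$$
It suffices to treat a finite sum $W$. The Gaussian covariance identity gives $\mathbb E|W|^t=(t-1)\mathbb E[|W|^{t-2}\Gamma]$, where
$$\Gamma=\int_0^1\sum_{i,j}\Sigma_{ij}\,v_i\lambda_i\,v_je^{uz_j-u^2s_j/2}\,du.$$
By the Hölder and Minkowski inequalities,
$$\|\Gamma\|_{t/2}\le\kappa\|v\|^2w_t\int_0^1w_t^u\,du\le\frac{2\kappa\|v\|^2w_t^2}{s(t-1)}.$$
Since $\|W\|_t^2\le(t-1)\|\Gamma\|_{t/2}$, this proves (12).

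*(2) Expanding high moments.* Put $x_0=e^{-2s}$. Choose a finite $I_0\subseteq I$ with $\sqrt{2\kappa/s}\,\|x_{I\setminus I_0}\|\le x_0/2$. Let $J=\{j\in I_0:s_j=s\}$, and write $X=\sum_{j\in J}x_j\lambda_j+Z$. For $i\in J$, define
$$b_i=\gamma/10+\sup_{j\in I\setminus\{i\}}\Sigma_{ij}^+,$$
where an empty supremum is zero. By (2), $b_i\le s-0.9\gamma$.

For a multi-index $\alpha$ on $J$, let $Z_\alpha$ denote $Z$ after the shift induced by tilting with $\lambda^\alpha$. The shift multiplies each coefficient of $Z$ by at most $e^{\langle\alpha,b\rangle}$. It changes the mean by at most
$$C|\alpha|e^{\langle\alpha,b\rangle-\gamma|\alpha|/10}\le Ce^{\langle\alpha,b\rangle}.$$
Constants, $G$, and the finitely many $\lambda_j$ with $j\in I_0\setminus J$ have $L^t$ norms $o(w_t)$. Applying (12) to the remaining terms gives $\|Z_\alpha\|_t\le(x_0/2+o(1))w_te^{\langle\alpha,b\rangle}$ as $t\to\infty$, uniformly in $\alpha$. Hence
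$$|\mathbb EZ_\alpha^t|\le Cx_0^te^{st(t-1)/2}e^{t\langle\alpha,b\rangle}\qquad\text{for all }t,\alpha.\tag{13}$$
Constants in this proof may depend on $X$.

Expand $1=\mathbb EX^r/e^{sr(r-1)/2}$ as a sum over strings of length $r$ in the alphabet $J\cup\{0\}$, where $0$ stands for $Z$. By tilting and (13), the contribution of a string is at most, in absolute value,
$$C\prod_{\text{positions}}x_{\text{letter}}\prod_{\text{pairs of positions with unequal letters}}e^{b_i-s}.\tag{14}$$
For each pair, $i$ may be either of its letters that belongs to $J$.

Assign each string to a most frequent letter $i$, and let $u$ be the number of other positions. There are at most $(r|J|)^u$ such strings, and each has at least $ru/2$ unequal pairs. The nonconstant strings assigned to $i$ therefore contribute at most
$$Cx_i^r\sum_{u\ge1}\big(Cre^{-0.45\gamma r}\big)^u=o(x_i^r).$$
It follows that $1=\sum_{j\in J}x_j^r(1+o(1))+O(x_0^r)$. Thus exactly one $k\in J$ has $x_k=1$, and all other coefficients in $J$ are below one.

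*(3) The remainder vanishes.* Define
$$F(a)=\frac{\mathbb E[(X-\lambda_k)\lambda_k^a]}{\mathbb E\lambda_k^a}=\sum_{j\in I\setminus\{k\}}x_j(e^{a\Sigma_{kj}}-1)+a\operatorname{Cov}(G,z_k).$$
This function is convex, and $F(a)\ge-Ca$ for $a\ge0$.

For even $r$, convexity of $t^r$ and $\mathbb EX^r=\mathbb E\lambda_k^r$ give $F(r-1)\le0$. Hence $F$ is nonincreasing. Also $\Sigma_{kj}\le0$ for all $j\in I\setminus\{k\}$, since otherwise $F$ would grow exponentially. In particular, $b_k=\gamma/10\le s/10$.

Suppose that $X\ne\lambda_k$. Equality of second moments gives $F(1)=-\frac12\mathbb E(X-\lambda_k)^2<0$. So $-Ca\le F(a)\le-c$ for $a\ge1$.

Now return to the strings assigned to $k$:

- The constant string contributes $1$.
- The strings with $u=1$ contribute $re^{-s(r-1)}F(r-1)$.
- For each $2\le u\le r/3$, the $u(r-u)$ unequal pairs involving $k$ in (14) bound the contribution by $(Cr)^ue^{-0.6sru}$.
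- The strings with $u>r/3$ contribute at most $(Cr)^re^{-0.15\gamma r^2}$.

Therefore
$$0=re^{-s(r-1)}F(r-1)+\sum_{j\in J\setminus\{k\}}x_j^r(1+o(1))+o(e^{-sr}).$$
The first term has magnitude between $cre^{-sr}$ and $Cr^2e^{-sr}$. It dominates if every $x_j$ in the sum is at most $e^{-s}$. Otherwise the sum dominates. Both cases are contradictions. ∎

**Proof of Lemma 4.3.** Let $I$ be the support of $x$.

*(1) Every $i\in I$ has $s_i\le s$.* Tilt by $h=\sum_j(\Sigma^{-1})_{ij}z_j$, whose variance is at most $\kappa$. This adds one to $z_i$, fixes the other $z_j$, and shifts $G$ by a constant. The shifted variable is
$$X'=X+(e-1)x_i\lambda_i+\text{constant}.$$
For even $t$, Hölder's inequality gives $\|X'\|_t\le e^{\kappa/4}\|X\|_{t+2}$. Hence $|x_i|e^{s_i(t-1)/2}=O(e^{st/2})$, which forces $s_i\le s$.

*(2) If $i\in I$ and $s_i\ge\tau$, then $x_i>0$.* For $j\in I\setminus\{i\}$ we have $s_j\le\tau+\gamma\le s_i+\gamma$. So (2) gives $\Sigma_{ij}\le s_i-\gamma/2$. Tilting yields
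$$\mathbb E[X\lambda_i^a]/\mathbb E\lambda_i^a=x_ie^{as_i}+O\big(ae^{a(s_i-\gamma/2)}\big).$$
Condition 2 forces $x_i>0$. If no $l\in I$ has $s_l<\tau$, Lemma A.1 completes the proof.

*(3) Suppose that $l\in I$ has $s_l<\tau$.* Put $u=\mathbb E[\lambda_lX]$. Condition 3 determines the variance of $X$ under tilting by $\lambda_l^a$:
$$\mathbb E\Big(\sum_jx_je^{a\Sigma_{lj}}(\lambda_j-1)+G\Big)^2=(e^s-1)u^{2a},\qquad a=0,1,2,\dots\tag{15}$$
The projection of $\lambda_j$ onto the second Wiener chaos is $(z_j^2-s_j)/2$, and that of $G$ is zero. For real $a$, the left side is therefore at least $\frac12\gamma^2\sum_jx_j^2e^{2a\Sigma_{lj}}$. In particular $u\ne0$, and we may write $u^2=e^{2\beta}$.

Both sides of (15) extend to entire functions bounded by $Ce^{C|\operatorname{Re}a|}$. By Carlson's theorem (Boas, 1954), two such functions that agree on the nonnegative integers agree everywhere. Letting $a\to\pm\infty$ in the lower bound gives $\Sigma_{lj}=\beta$ for every $j\in I$. Taking $j=l$ shows that $\beta=s_l$.

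The set $I$ is finite, because row $l$ of $\Sigma$ is square summable. Letting $a\to-\infty$ in (15) gives $G=0$. Condition 3 with $b=1$ and $a=2$ then gives $\sum_jx_j=1$.

No other $l'\in I$ has $s_{l'}<\tau$. Otherwise the same argument would give $s_l=\Sigma_{ll'}=s_{l'}$, contradicting (2). By step (2), all other coefficients are positive.

The variables $z_j-z_l$, $j\in I\setminus\{l\}$, are independent of $z_l$ and have variances $s_j-s_l$. Their covariance is a Schur complement, so its spectrum lies in $[\gamma,\kappa]$. Thus
$$X/\lambda_l=1+\sum_{j\in I\setminus\{l\}}x_j(\lambda_j/\lambda_l-1)$$
has the form (5), and its $r$th moment is $e^{(s-s_l)r(r-1)/2}$. If $s=s_l$, it equals one. Otherwise Lemma A.1 shows that it equals $\lambda_k/\lambda_l$ for some $k$. ∎

### A.3 Proof of Lemmas in Section 4.3

**Proof of Lemma 4.4.** We show that both maps are small and then interpolate to bound their derivatives.

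*(1) Size on $\Theta^+$.* Use (10), with $f=\lambda^{(a)}-\mathbf 1$ and $g=\lambda-\mathbf 1$. We have $|T_af|_{\rm op}=O(K^{-1/2})$ and $|T_a\mathbf 1+T_af|_F=O(1)$. Moreover,
$$\operatorname{Cov}(T_af_j,g_k)=\operatorname{Cov}(f_jg_k,T_a)+\mathbb E[f_jg_k]\,\mathbb ET_a,$$
and this matrix is $O_F(K^{-1/2})$ by Lemma 4.1(b). The same bounds hold with $(f,T_a)$ and $(g,T_1)$ exchanged.

By (1), all terms of $\operatorname{Cov}(\lambda^{(a)}S^{-a},\lambda S^{-1})$ that involve $T_af$ or $T_1g$ are therefore $O_F(K^{-1/2})$. Replacing $T_a$ by $-a(S-1)$, and dividing by the means in (10), causes errors of the same order. Hence
$$\begin{aligned}M_a(Y)&=\mathbf 1\mathbf 1^\top+\operatorname{Cov}(f-aS\mathbf 1,\ g-S\mathbf 1)+O_F(K^{-1/2})\\&=\Lambda^{\circ a}-a\mathbf 1u^\top+w_a\mathbf 1^\top+O_F(K^{-1/2}),\end{aligned}$$
where $u=\operatorname{Cov}(\lambda,S)$ and $\|u\|+\|w_a\|=O(K^{-1/2})$.

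The matrix $\Delta=-\mathbf 1u^\top+w_1\mathbf 1^\top$ has Frobenius norm $O(1)$ and entries $O(K^{-1/2})$. For a smooth function $\psi$ on $(0,\infty)$ applied entrywise, Taylor's theorem and (9) give
$$\psi(M_1(Y))=\psi(\Lambda)+\psi'(1)\Delta+O_F(K^{-1/2}).$$
Taking $\psi(t)=t^a$ gives $R_a(Y)=O_F(K^{-1/2})$. Taking $\psi=\log$ gives $\widehat\Sigma(Y)=\Sigma+O_F(K^{-1/2})$. Finally, (10) gives $\sqrt K\|\pi-p\|=O(K^{-1/2})$.

*(2) Smoothness.* Starting at a point of $\Theta$, consider two kinds of segments in $\Theta^+$:

- $p+t(v-\langle\mathbf 1,v\rangle p)$ for $0\le t\le1$, where $v\ge0$ and $\|v\|\le K^{-1/2}$;
- $\Sigma+tB$ for $0\le t\le\gamma/2$, where $B$ is symmetric, $B\mathbf 1=0$ and $\|B\|_F\le1$.

We claim that, for multi-indices $\alpha$ of bounded size, each fixed derivative of $\mathbb E[\lambda^\alpha S^{-|\alpha|}]$ along either segment is $O(1)$. On the first segment, $S$ is affine in $t$, and its derivative has bounded moments.

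On the second segment, differentiate the integrand at fixed $z$ and also the Gaussian density. Since $|B_{jj}|\le1$, derivatives of the integrand are bounded by constant multiples of the integrand. The $r$th derivative of the log density is
$$\tfrac12(-1)^{r-1}\big(r!\,g^\top B_t^rg-(r-1)!\operatorname{tr}B_t^r\big),$$
where now $g$ is standard Gaussian and $B_t=\Sigma_t^{-1/2}B\Sigma_t^{-1/2}$ has bounded Frobenius norm. This expression has bounded moments, which proves the claim.

Let $h(t)$ be either of our two maps along such a segment. Its entries are smooth functions of these moments, which are bounded away from zero. Thus $\sup\|h^{(6)}\|\le CK$, while step (1) gives $\sup\|h\|\le CK^{-1/2}$. A six-point finite difference with spacing $cK^{-1/4}$ gives
$$\|h'(0)\|\le C\big(K^{1/4}\sup\|h\|+K^{-5/4}\sup\|h^{(6)}\|\big)\le CK^{-1/4}.$$

Any direction for $p$ with sum zero and norm at most $K^{-1/2}$ is the difference of two directions of the first kind: take $v$ to be its positive and negative parts. Linearity of the derivative and convexity of $\Theta$ complete the proof. ∎

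For the remaining proofs, let $U=Y^{(a)}$. Differentiation in the direction $D$ gives
$$\dot U_j=\frac{a\big(Y_j^{a-1}D_j-U_j\mathbb E[Y_j^{a-1}D_j]\big)}{\mathbb EY_j^a},\qquad\dot M_a=\operatorname{Cov}(\dot U,Y)+\operatorname{Cov}(U,D),\tag{16}$$
and $\dot R_a=(\dot M_a-aM_1(Y)^{\circ(a-1)}\circ\dot M_1)P$. With $f_j=Y_j^{a-1}-\mathbb EY_j^{a-1}$, we can also write
$$\dot U_j=\beta_jD_j+Z_j,\qquad Z_j=\frac{a\big(f_jD_j-U_j\mathbb E[f_jD_j]\big)}{\mathbb EY_j^a},\tag{17}$$
where $\beta_j=a\,\mathbb EY_j^{a-1}/\mathbb EY_j^a=aq_j^{1-a}+O(K^{-1/2})$.

**Proof of Lemma 4.5.** The upper bound follows from (1), (16) and Lemma 4.1. For the lower bound, write $D=NY$ with $N\mathbf 1=0$. Then $\|N\|_F$ is comparable to $|D|_F$, and $\sum_k\rho_k^2N_{kj}=0$ for every $j$.

*(1) Reduction to lognormal variables.* Let $\dot M_a^\lambda$ be (16) with $\lambda$ and $N\lambda$ in place of $Y$ and $D$. This substitution changes $\dot U_j$ and $D_j$ by $O(K^{-1/2}\|D_j\|_2)$ in $L^2$. Applying Lemma 4.1(c) to the other argument of each covariance gives
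$$\dot M_a=\dot M_a^\lambda-a\mathbf 1u^\top+w_a\mathbf 1^\top+O_F(K^{-1/2}\|N\|_F).$$
Here $u=\operatorname{Cov}(N\lambda,S)$ and $\|u\|+\|w_a\|=O(K^{-1/2}\|N\|_F)$. The entries of $M_1(Y)-\Lambda$ are $O(K^{-1/2})$. By (9), the $\mathbf 1u^\top$ terms cancel in $\dot R_a$ up to the same error, leaving
$$\dot R_a=L_aP+O_F(K^{-1/2}\|N\|_F),\qquad L_a=\dot M_a^\lambda-a\Lambda^{\circ(a-1)}\circ\dot M_1^\lambda.$$

We have $(\Phi_a)_{jk}=\phi_a(q_j,1)+O(|\Sigma_{jk}|)$ and $\|L_a\mathbf 1/K\|=O(K^{-1/2}\|N\|_F)$. Another use of (9) gives, for some vector $w$,
$$\sum_a\Phi_a\circ\dot R_a=F+w\mathbf 1^\top+O_F(K^{-1/2}\|N\|_F),\qquad F=\sum_a\Phi_a\circ L_a.\tag{18}$$

*(2) An exact formula for $F$.* Tilting gives
$$(\dot M_a^\lambda)_{jk}=\sum_lN_{kl}\Lambda_{jl}^a+a\sum_lN_{jl}(\Lambda_{lk}-\Lambda_{jk})\big(\Lambda_{jl}\Lambda_{jk}/q_j\big)^{a-1}.$$
Write $\phi=\phi_{q_j,\Lambda_{jk}}$. We have $\phi'(\Lambda_{jk})=0$, $\phi(q_j)-\phi(1)=1$ and $N\mathbf 1=0$. Therefore
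$$F_{jk}=N_{kj}+\sum_{l\ne j}N_{kl}\big(\phi(\Lambda_{jl})-\phi(1)\big)+\sum_lN_{jl}T_{jkl},\tag{19}$$
where
$$T_{jkl}=(\Lambda_{lk}-\Lambda_{jk})\,\phi'(\Lambda_{jl}\Lambda_{jk}/q_j)-(1-\Lambda_{jk})\,\phi'(\Lambda_{jk}/q_j).$$

*(3) The first term dominates after rescaling.* Constants in this step do not depend on $m$. Integrating over an interval of length $c/m$ ending at $q_j$ shows that the normalizing integral in (4) is at least $cq_j^m/m^3$. Hence, for $l\ne j$, (2) gives
$$\frac{\rho_l}{\rho_j}\,|\phi(\Lambda_{jl})-\phi(1)|\le Cm^3e^{m(\Sigma_{jl}^+-(s_j+s_l)/2)}\Sigma_{jl}^2\le Cm^3e^{-\gamma m}\Sigma_{jl}^2.\tag{20}$$

Next, put $\psi(x)=\phi'(e^x\Lambda_{jk}/q_j)$. The double zero of $\phi'$ at $1/q_j$ gives, for $|x|\le\kappa$,
$$|\psi(x)|\le Cm^3e^{m(x+\Sigma_{jk}-2s_j)}(x^2+\Sigma_{jk}^2),\qquad|\psi'(x)|\le Cm^4e^{m(x+\Sigma_{jk}-2s_j)}.$$
For $l\ne j$, write
$$T_{jkl}=(\Lambda_{lk}-1)\psi(\Sigma_{jl})+(1-\Lambda_{jk})\big(\psi(\Sigma_{jl})-\psi(0)\big).$$
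For $l=j$, we have $T_{jkj}=(\Lambda_{jk}-1)\psi(0)$. In both cases, (2) and $s_j\ge\gamma$ yield
$$\frac{\rho_k\rho_l}{\rho_j^2}\,|T_{jkl}|\le Cm^4e^{-\gamma m}\Big(|\Sigma_{kl}|(\Sigma_{jl}^2+\Sigma_{jk}^2)+|\Sigma_{jk}\Sigma_{jl}|\Big).\tag{21}$$
For each $j$, the squares of the last bracket have a bounded sum over $k$ and $l$.

Let $\widetilde N_{kl}=N_{kl}\rho_k/\rho_l$ and $\widetilde F_{jk}=F_{jk}\rho_k/\rho_j$. Bound the first sum in (19) by (20) and $\|\Sigma^{\circ2}\|\le\kappa^2$. Bound the second by (21) and Cauchy–Schwarz. For a sufficiently large constant $m$,
$$\|\widetilde F-\widetilde N^\top\|_F\le Cm^4e^{-\gamma m}\|\widetilde N\|_F\le\tfrac12\|\widetilde N\|_F.$$

*(4) Conclusion.* Since $\sum_k\rho_k^2N_{kj}=0$, the rescaled version of $w\mathbf 1^\top$ is orthogonal to $\widetilde N^\top$. Taking the inner product with $\widetilde N^\top$ shows that the rescaled version of $F+w\mathbf 1^\top$ has norm at least $\|\widetilde N\|_F/2$. With $m$ fixed, rescaling changes norms by constant factors. The lemma follows from (18) for large $K$. ∎

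**Proof of Lemma 4.6.** Write $V=\langle x,Y\rangle$ with $x\perp\mathbf 1$. Then $\|V\|_2^2=\langle x,v\rangle\le C\|V\|_2\|v\|$, which gives the lower bound.

Take $D=V\mathbf 1$ in (17). We have $\operatorname{Cov}(f_jV,Y_k)=\operatorname{Cov}(f_j(Y_k-1),V)$ and $\sum_j(\mathbb E[f_jV])^2\le C\|V\|_2^2$. Lemma 4.1(b) therefore gives $\operatorname{Cov}(Z,Y)=O_F(\|V\|_2)$. Since $\operatorname{Cov}(U,V\mathbf 1)P=0$,
$$\dot M_aP=\beta v^\top+O_F(\|V\|_2).$$

With $u=\operatorname{Cov}(Y,V)$, we have $\dot M_1=\mathbf 1u^\top+u\mathbf 1^\top$. The rows and columns of $M_1(Y)^{\circ(a-1)}-\mathbf 1\mathbf 1^\top$ have bounded norms, so (9) gives
$$\big(aM_1(Y)^{\circ(a-1)}\circ\dot M_1\big)P=a\mathbf 1v^\top+O_F(\|V\|_2).$$
Subtract, and use $\|\beta-a\mathbf 1-\nu_a\|=O(1)$ and $\|v\|\le C\|V\|_2$. ∎

**Proof of Lemma 4.7.** Let $U^t=(Y+tD)^{(a)}$. By Lemma 4.1(d), the second derivative of $U_j^t$ has $L^2$ norm $O(\|D_j\|_2^2)$. Thus $\dot U^t-\dot U$ and $U^t-U-t\dot U$ are both $O(\delta|D|_F)$ in $|\cdot|_F$. By (1),
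$$\frac d{dt}M_a(Y+tD)=\dot M_a+2t\operatorname{Cov}(\dot U,D)+O_F(\delta|D|_F).$$

Write $D=N(Y-\mathbf 1)$, where the rows of $N$ have norm $O(\delta)$. For any $x$, the sum $\sum_jx_jf_jD_j$ is a bilinear form whose coefficient matrix $(x_jN_{jl})$ has Frobenius norm $O(\delta\|x\|)$. Also $\mathbb E[f_jD_j]=O(\delta)$. Lemma 4.1(b) gives $|Z|_{\rm op}=O(\delta)$ in (17), and hence
$$\operatorname{Cov}(\dot U,D)=\operatorname{diag}(aq_j^{1-a})\operatorname{Cov}(D)+O_F(\chi|D|_F).$$

For the entrywise power,
$$\frac d{dt}M_1(Y+tD)^{\circ a}=aM_1(Y+tD)^{\circ(a-1)}\circ\big(\dot M_1+2t\operatorname{Cov}(D)\big).$$
The second factor is $O_F(|D|_F)$. The entries of $M_1(Y+tD)-M_1(Y)$ are $O(\delta)$, so replacing $M_1(Y+tD)$ by $M_1(Y)$ costs $O_F(\delta|D|_F)$.

Finally, $|\operatorname{Cov}(D_j,D_k)|\le2\delta\|D_j\|_2$, and $M_1(Y)^{\circ(a-1)}-\mathbf 1\mathbf 1^\top$ has rows of bounded norm. The last derivative therefore equals
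$$aM_1(Y)^{\circ(a-1)}\circ\dot M_1+2ta\operatorname{Cov}(D)+O_F(\delta|D|_F).$$
Subtracting it from the derivative of $M_a$ and multiplying by $P$ proves the lemma. ∎
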